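# Stability of the Doubly-Robust Lasso Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

The Doubly-Robust Lasso Bandit of Kim and Paik (2019) fits a Lasso to pseudo-rewards that are imputed from its own previous fit. Estimation error therefore comes back as noise. We determine when this loop is stable, for the correlated Gaussian contexts on which the algorithm was tested. A scalar recursion gives the squared error under the best penalty up to a factor $1+o(1)$, uniformly in time, even when the dimension exceeds the horizon. Let $p_t$ be the exploration probability, $q$ the variance of the average context, and $D$ the Donoho–Tanner sample size of compressed sensing. Without reward noise, the error can be kept from growing if and only if $qtp_t\ge D/2$. The pseudo-rewards can have bounded variance if and only if $qtp_t\ge D$, in which case logarithmic regret is attainable. We also show that with the published schedules, sparsity $s$, and a burn-in of at most $s^{2-\delta}$ rounds, the estimate grows at least like $\exp(t^{1/2-o(1)})$ and the regret is nearly linear.

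## 1 Introduction

A contextual bandit learner sees a feature vector for every arm but a reward only for the arm it pulls. When the features are high-dimensional and the reward parameter is sparse, the Lasso is the natural estimator. The pulled contexts, however, may form a poorly conditioned design.

Kim and Paik (2019) handled this difficulty as a missing data problem. Their Doubly-Robust (DR) Lasso Bandit regresses a pseudo-reward on the average context of all arms. The pseudo-reward imputes the missing rewards from the current estimate, then corrects the imputation by an inverse-probability-weighted residual.

This construction contains a feedback loop. The error of the estimate sets the variance of the next pseudo-reward, and that variance sets the error of all later estimates. The original analysis argues that a bounded variance reproduces a bounded variance, but it does not follow the constant around the loop. The simulation section then recommends truncating the pseudo-rewards to prevent them from exploding. We ask when they explode, and exactly how much exploration prevents it.

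The answer involves a quantity from compressed sensing. For sparsity $s$ and dimension $d$, let
$$D(\alpha)=s(1+\alpha^2)+(d-s)\,\mathbb E(|\xi|-\alpha)_+^2,\qquad D=\min_{\alpha\ge0}D(\alpha),\qquad \xi\sim\mathcal N(0,1). \tag{1}$$
This is the number of Gaussian measurements at which $\ell_1$ minimization starts to recover an $s$-sparse vector (Donoho and Tanner, 2009; Amelunxen et al., 2014). When $s/d\to0$, we have $D\sim2s\log(d/s)$.

Our contributions are as follows.

- We represent the score of the DR regression as a Brownian motion, run on the clock of the squared pseudo-reward errors, plus a martingale whose size does not depend on the dimension.
- We derive a scalar recursion for the estimation error. A deterministic penalty attains it. No penalty rule, even one that knows the true parameter, can fall below it without first overshooting it by a diverging factor.
- We obtain sharp exploration thresholds at $D/2$ and $D$. The second one gives the most economical exploration schedule.
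- We prove that the algorithm with its published schedules explodes when the burn-in is polynomially shorter than $s^2$, for all fixed tuning constants and even without reward noise.

### 1.1 Related Work

Later sparse bandit algorithms avoid self-imputation (Hao et al., 2020; Oh et al., 2021; Lee et al., 2025). Later DR analyses keep the selection probabilities away from zero (Kim et al., 2021) or assume bounded imputations (Hadad et al., 2021). These works give sufficient conditions. We know of no earlier sharp condition for the stability of the loop. Jain et al. (2026) study a different dependence, caused by reusing data in high-dimensional DR policy evaluation.

Our recursion is a relative of state evolution for approximate message passing (Donoho et al., 2009; Bayati and Montanari, 2011), and we borrow the idea of Gaussian conditioning from that literature. The link between denoising risk and $D$ is developed by Donoho et al. (2013) and Oymak and Hassibi (2016). Rossi et al. (2016), Manoel et al. (2017) and Wang et al. (2017) describe the dynamics of other online sparse estimators when sparsity and sample size are proportional to $d$. Agarwal et al. (2012) and Steinhardt et al. (2014) treat $s\ll d$ up to constants. Our result has exact constants, allows $d\gg T$, and covers adaptive arm selection with diverging weights.

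The factor $1/2$ and the explosion have unpenalized analogues. These are the step-size limit of the LMS filter (Feuer and Weinstein, 1985) and the transient growth of stochastic gradient methods (Bach and Moulines, 2011).

## 2 Settings and Assumptions

At round $t\le T$, arm $i\in\{1,\dots,N\}$ has context $b_i(t)\in\mathbb R^d$ and reward $r_i(t)=b_i(t)^T\beta+\eta_i(t)$. The support $S$ of $\beta$ has size $s\le d/2$, and $\beta_{\min}=\min_{j\in S}|\beta_j|$. Norms without a subscript are Euclidean.

**A1. Gaussian design.** The contexts are independent across rounds and features. For each feature $j$, the vector $(b_{1j}(t),\dots,b_{Nj}(t))$ is centered Gaussian with unit variances and common correlation $\rho^2<1$, where $N\ge2$. The errors are independent $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$.

This is the simulation design of Kim and Paik. Under A1, the average context satisfies
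$$\bar b(t)=\frac1N\sum_ib_i(t)=\sqrt q\,g_t,\qquad g_t\sim\mathcal N(0,I_d),\qquad q=\rho^2+\frac{1-\rho^2}{N},$$
and it is independent of the deviations $b_i(t)-\bar b(t)$.

The algorithm starts from $\hat\beta(0)=0$. At round $t$, it pulls a uniformly random arm with a deterministic probability $p_t>0$. Otherwise it pulls the arm maximizing $b_i(t)^T\hat\beta(t-1)$, with ties broken by index. During a burn-in of $z$ rounds, $p_t=1$. Write $a(t)$ for the pulled arm and $\pi_i(t)$ for the selection probabilities. The algorithm computes
$$\hat r(t)=\bar b(t)^T\hat\beta(t-1)+\frac{r_{a(t)}(t)-b_{a(t)}(t)^T\hat\beta(t-1)}{N\pi_{a(t)}(t)},$$
$$\hat\beta(t)=\arg\min_x\Big\{\frac1t\sum_{u\le t}\big(\hat r(u)-\bar b(u)^Tx\big)^2+\lambda_t\|x\|_1\Big\}.$$
A *penalty rule* chooses $\lambda_t\in(0,\infty]$ as any measurable function of the first $t$ rounds and of $\beta$. The published schedules are, for tuning constants $c_1,c_2>0$,
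$$p_t=\min\Big\{1,\,c_1\sqrt{\log(dt)/t}\Big\}\quad(t>z),\qquad \lambda_t=c_2\sqrt{\log(dt)/t}\quad(t\ge1). \tag{2}$$

Let $\bar R(T)$ be the sum over rounds of the expected regret given the earlier rounds. Let $r_0$ be the expected regret of a uniform pull. Writing each context as a common Gaussian vector plus an independent one gives
$$\bar R(T)=r_0\sum_{t\le T}\Big(1-(1-p_t)\cos\angle\big(\hat\beta(t-1),\beta\big)\Big), \tag{3}$$
where the cosine is taken to be $0$ if the estimate is $0$.

All limits are as $s\to\infty$. We put $L=\log(dNT)$, and $\tilde O$ hides powers of $L$. The letters $c,C$ denote positive constants that may change from line to line. The exact recursion uses three more assumptions.

**A2. Burn-in.** The first fit is made at round $z$, that is, $\lambda_t=\infty$ for $t<z$. We write $v_0=\sigma^2+(1-q)\|\beta\|^2$.

**A3. Scaling.** There is a sequence $\theta$ with $\theta L^k\to0$ for every fixed $k$, such that
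$$\max\{1/s,\ 1/N,\ s/z,\ p_t\}\le\theta\quad\text{and}\quad qtp_t\ge D/L\qquad\text{for }z<t\le T.$$

**A4. No dominant error.** For $z<t\le T$, we have $\sigma^2p_t^{-2}\le\theta\big(zv_0+\sigma^2\sum_{z<u\le t}p_u^{-1}\big)$.

For example, A3 holds with $\theta=s^{-1/4}$ when $\rho>0$ is fixed, $N=s$, $z=\lceil s^{3/2}\rceil$, $p_t\asymp D/t$, and $d$ and $T$ are polynomial in $s$. Assumption A4 is vacuous when $\sigma=0$.

## 3 Self-imputed pseudo-rewards

Define
$$\Delta_t=\hat\beta(t)-\beta,\qquad \zeta_t=\hat r(t)-\bar b(t)^T\beta,\qquad A_t=\sum_{u\le t}\zeta_u^2,\qquad M_t=\sum_{u\le t}g_u\zeta_u .$$
Let $X_t$ be the matrix with rows $g_1,\dots,g_t$. Put $G_t=X_t^TX_t/t$ and $\|v\|_{G_t}^2=v^TG_tv$. For finite $\lambda_t$, the Lasso optimality condition is
$$G_t\Delta_t=\frac{M_t}{t\sqrt q}-\frac{\lambda_t}{2q}\,w_t,\qquad w_t\in\partial\|\hat\beta(t)\|_1. \tag{4}$$
We restate three known facts about Gaussian designs.

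**Lemma 3.1.**

(a) (Tibshirani, 2013.) Almost surely, for every $t$, response vector and positive penalty, the Lasso solution is unique and has at most $t$ nonzero entries.

(b) (The matrix deviation inequality of Liaw et al., 2017, applied to the $\ell_1$ ball.) With probability at least $1-e^{-L}$,
$$\big|\,\|v\|_{G_t}-\|v\|\,\big|\le C\sqrt{L/t}\,\|v\|_1\qquad\text{for all }v\in\mathbb R^d,\ t\le T. \tag{5}$$

(c) (Davidson and Szarek, 2001.) If $d\ge16T$, then with probability at least $1-e^{-d/32}$, we have $\|X_t^Ty\|\ge\frac12\sqrt d\,\|y\|$ for all $t\le T$ and $y\in\mathbb R^t$.

Two obstacles remain. The variance of $\zeta_t$ depends on all earlier fits. Also, $\zeta_t$ depends on $g_t$ and is far from Gaussian, so coordinatewise martingale bounds do not give exact constants. Sections 3.1 and 3.2 address these in turn. All proofs are in the Supplementary Material.

### 3.1 Variance of the pseudo-reward

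Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds, and put $\omega_t=\sigma^2+\|\Delta_{t-1}\|^2$.

**Lemma 3.2.** Under A1, $\zeta_t$ has mean zero given the past and the current contexts. Moreover,
$$\Big(1-p_t-\frac{4\log(2N)}N\Big)\frac{\omega_t}{p_t}\le\mathbb E_t\zeta_t^2\le\frac{\omega_t}{p_t},\qquad \mathbb E_t\zeta_t^4\le\frac{C\omega_t^2}{p_t^3},\qquad \mathbb E_t\big[(x^Tg_t)^2\zeta_t^2\big]\le\frac{C\omega_t}{p_t}$$
for every unit vector $x$ determined by the past. Under A2, the errors $\zeta_1,\dots,\zeta_z$ are i.i.d. $\mathcal N(0,v_0)$ and independent of $g_1,\dots,g_z$.

### 3.2 Brownian representation

The greedy arm depends only on the deviations from the average context. Hence $\zeta_t$ depends on $g_t$ through a single direction, and the other $d-1$ directions are fresh Gaussian noise.

**Lemma 3.3.** Assume A1 and A2. For any penalty rule, the process can be realized together with a standard $d$-dimensional Brownian motion $B$ so that
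$$M_t=B(A_t)+H_t .$$
Here $H_t$ is a martingale with $\mathbb E\|H_z\|^2=2zv_0$, and $\mathbb E_t\|H_t-H_{t-1}\|^2\le C\omega_t/p_t$ for $t>z$.

### 3.3 Lasso with a nearly Gaussian score

Write $\partial=\partial\|\beta\|_1$. For a standard Gaussian vector $Z$, formula (1) says that $D(\alpha)=\mathbb E\operatorname{dist}(Z,\alpha\partial)^2$. The minimizer $\alpha_*$ solves $s\alpha=(d-s)\mathbb E(|\xi|-\alpha)_+$. Since $s\le d/2$, this gives $\alpha_*\ge1/3$. Also $s\le D\le CsL$.

Let $n_Z(x)=\#\{j:|Z_j|\ge x\}$. We call $Z$ *typical* if, for a large absolute constant $C$,
$$\Big|\frac{\operatorname{dist}(Z,\alpha\partial)}{\sqrt{D(\alpha)}}-1\Big|\le C\sqrt{L/s}\quad\text{for all }\alpha\ge0, \tag{6}$$
$$n_Z(x-2L^{-1/2})\le C\big(n_Z(x)+L\big)\quad\text{for all real }x. \tag{7}$$

**Lemma 3.4.** A standard Gaussian vector is typical with probability at least $1-e^{-10L}$.

**Lemma 3.5.** Assume A3 and the events of Lemma 3.1(a) and (b). Let $z\le t\le T$ and $\tau,\bar\tau>0$. Suppose that $M_t/(t\sqrt q)=\tau Z+e$, where $Z$ is typical and $\|e\|\le\theta^{1/4}\sqrt D\,\bar\tau$.

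(a) If $\tau\le\bar\tau$ and $\lambda_t=2q(1+\theta^{1/4})\alpha_*\bar\tau$, then $\|\Delta_t\|^2\le(1+\tilde O(\theta^{1/4}))D\bar\tau^2$.

(b) If $\tau\ge\bar\tau$ and $D\bar\tau^2\le\theta s\beta_{\min}^2$, then $\|\Delta_t\|^2\ge(1-\tilde O(\theta^{1/4}))D\bar\tau^2$ for every $\lambda_t$.

## 4 Stability and regret analysis

Define a deterministic sequence by
$$m_z=\frac{Dv_0}{qz},\qquad t^2m_t=(t-1)^2m_{t-1}+\frac Dq\cdot\frac{\sigma^2+m_{t-1}}{p_t}\quad(t>z). \tag{8}$$

**Theorem 4.1.** Assume A1–A4.

(a) There is a deterministic penalty $\lambda_t=(2+o(1))q\alpha_*\sqrt{m_t/D}$ under which, with probability tending to one,
$$\|\hat\beta(t)-\beta\|^2\le(1+o(1))\,m_t\qquad\text{for all }z\le t\le T.$$

(b) Take any penalty rule, and let $\nu$ be the first $t\ge z$ with $\|\Delta_t\|^2>\theta^{-1/5}m_t$. With probability tending to one,
$$\|\hat\beta(t)-\beta\|^2\ge(1-o(1))\,m_t$$
for all $z\le t\le\min(\nu,T)$ such that $\max_{z\le u\le t}m_u\le\theta s\beta_{\min}^2$.

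The $o(1)$ terms are uniform in $t$ and in the rule.

Some condition on the signal is needed in (b), because the zero estimate always has squared error $\|\beta\|^2$. When the condition holds, the penalty in (a) has squared error exactly $(1+o(1))m_t$.

**Corollary 4.2 (Thresholds).** Assume A1–A3 with $\sigma=0$, $T/z\to\infty$ and $m_z=o(\theta s\beta_{\min}^2)$. Let $p_t=\kappa D/(qt)$ for $t>z$, with $\kappa>0$ fixed. Then
$$m_t=(1+o(1))\,m_z\,(z/t)^{2-1/\kappa}.$$
For fixed $\gamma\ge0$ and $J>1$, consider the event
$$\|\hat\beta(t)-\beta\|^2\le J\,m_z\,(z/t)^\gamma\qquad\text{for all }z\le t\le T. \tag{9}$$
If $\gamma\le2-1/\kappa$, some penalty makes the probability of (9) tend to one. If $\gamma>2-1/\kappa$, the probability tends to zero under every penalty rule.

The case $\gamma=0$ says that the error stays of its initial order. By Lemma 3.2, the case $\gamma=1$ says that the pseudo-reward variance stays of order $v_0$, which is the property on which the original analysis rests. There are thus three phases.

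| Exploration | Error under the best penalty | Pseudo-reward variance |
|---|---|---|
| $qtp_t<D/2$ | grows | grows |
| $D/2<qtp_t<D$ | decays more slowly than $t^{-1/2}$ | grows |
| $qtp_t\ge D$ | decays at least as fast as $t^{-1/2}$ | bounded |

**Corollary 4.3 (Best schedule).** Assume A1–A3 with $\sigma=0$, and let $n=\sum_{z<t\le T}p_t$. Every schedule has $m_T\ge m_ze^{-qn/D}$. The schedule $p_t=D/(qt)$ attains this bound up to a factor $1+o(1)$. With this schedule and the penalty of Theorem 4.1(a), with probability tending to one,
$$\bar R(T)\le r_0\big(z+Cq^{-1}D\log T\big).$$

For comparison, exploration alone costs order $r_0\sqrt{T\log(dT)}$ under (2).

With reward noise and $p_t=\kappa D/(qt)$, where $\kappa>1/2$, recursion (8) converges to $\sigma^2/(2\kappa-1)$. This is the noise sensitivity of a batch Lasso with $2\kappa D$ observations (Donoho et al., 2011).

Under (2), the quantity $qtp_t$ reaches $D$ only at time $s^{2+o(1)}$. The next theorem describes what happens when the burn-in ends earlier. It concerns the unmodified algorithm and does not use A2–A4.

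**Theorem 4.4 (Explosion).** Assume A1 and use the schedules (2). Fix $c_1,c_2,\delta>0$, $\rho\in(0,1)$ and $\sigma\ge0$. Let the nonzero entries of $\beta$ be $\pm s^{-1/2}$. Suppose that $s^2\le T\le d/16$ and that $d$ and $N$ are at most polynomial in $s$. If $z\le s^{2-\delta}$, then with probability tending to one,
$$\min\Big\{\|\hat\beta(t)-\beta\|,\ \max_{u\le t}|\zeta_u|\Big\}\ge\exp\big(\sqrt t/L^3\big)\quad\text{for all }s^2\le t\le T,$$
and $\bar R(T)\ge c\,r_0T/L$.

This does not contradict the regret theorem of Kim and Paik, which assumes bounded contexts and prescribes a burn-in of order $s^2\log(dT)$. They use that burn-in to condition the Gram matrix, and in practice they treat its length as a tuning parameter. By (5), conditioning needs only $O(sL)$ rounds here. Theorem 4.4 shows that the feedback loop nevertheless makes the exponent $2$ necessary.

### 4.1 Sketch of proof for Theorems 4.1 and 4.4

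By Lemma 3.3, the score in (4) is nearly Gaussian with variance $A_t/(qt^2)$ per coordinate. By Lemma 3.5, the best squared error is then $DA_t/(qt^2)$. By Lemma 3.2, the clock $A_t$ advances at the average rate $(\sigma^2+\|\Delta_{t-1}\|^2)/p_t$. These relations give (8). A maximal inequality and an induction make them hold at all times simultaneously.

For Theorem 4.4, the shrinkage bias of the Lasso first drives the pseudo-reward noise above the penalty level. From then on the Lasso nearly interpolates, and each typical exploration round multiplies $A_t$ by at least $1+c/L^2$.

## 5 The simulation design revisited

We report no new experiments. Kim and Paik observed that their regret falls sharply as the arms become more correlated and is insensitive to $N$. Recursion (8) is consistent with both observations. The gain of the loop is proportional to $D/q$, and $q\approx\rho^2$ for large $N$.

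For their values $d=100$ and $s=5$, formula (1) gives $D\approx20.4$. With $N=100$, the bounded-variance threshold is $tp_t\approx66$ when $\rho^2=0.3$ and $tp_t\approx29$ when $\rho^2=0.7$. These numbers are only indicative, since our theorems are asymptotic.

## 6 Concluding remarks

The DR pseudo-reward is unbiased at every exploration rate, but it has bounded variance only above the Donoho–Tanner threshold. Our exact constants are proved for Gaussian contexts and many arms, and we do not claim that the algorithm is the best bandit method on this design. Two questions remain open. One is whether the constants persist for non-Gaussian contexts. The other is whether a penalty rule can profit later from the large overshoot that defines $\nu$. The thresholds of Corollary 4.2 do not depend on the second question.

---

# Supplementary Material

## A Proof of Lemma 3.2

Put $y_i=\eta_i(t)-b_i(t)^T\Delta_{t-1}$. Given the past, each $y_i$ is $\mathcal N(0,\omega_t)$. We have
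$$\zeta_t=\bar b(t)^T\Delta_{t-1}+Q,\qquad Q=\frac{y_{a(t)}}{N\pi_{a(t)}(t)}.$$
Averaging over the arm alone gives
$$\mathbb E_aQ=\frac1N\sum_iy_i,\qquad \mathbb E_a|Q|^k=\frac1N\sum_i|y_i|^k\,(N\pi_i(t))^{1-k}.$$
The first identity shows that $\zeta_t$ is centered given the contexts, and that $\mathbb E_t\zeta_t^2=\mathbb E_tQ^2-q\|\Delta_{t-1}\|^2$.

Now $N\pi_i(t)\ge p_t$, with equality for every arm except the greedy one. The three upper bounds follow from Gaussian moments and Cauchy–Schwarz. For the lower bound,
$$\mathbb E_tQ^2\ge\frac{N\omega_t-\mathbb E_t\max_iy_i^2}{Np_t},$$
and $\mathbb E_t\max_iy_i^2\le4\omega_t\log(2N)$ by Jensen's inequality and $\mathbb Ee^{\xi^2/4}=\sqrt2$.

Under A2, for $t\le z$ we have $\zeta_t=\eta_{a(t)}(t)+(b_{a(t)}(t)-\bar b(t))^T\beta$ with $a(t)$ uniform. This gives the last claim. ∎

## B Proof of Lemma 3.3

We build the process from independent ingredients. These are $B$ and, for each round, the deviations $b_i(t)-\bar b(t)$, the reward errors, the exploration randomness, and a scalar $\xi_t\sim\mathcal N(0,1)$.

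Let $x_t=\Delta_{t-1}/\|\Delta_{t-1}\|$, or a fixed unit vector if $\Delta_{t-1}=0$. The deviations and the exploration randomness determine $a(t)$ and $\pi(t)$. Compute $\zeta_t$ with $\sqrt q\,\|\Delta_{t-1}\|\xi_t$ in place of $\bar b(t)^T\Delta_{t-1}$. No other information about $\bar b(t)$ is needed for this. Then set
$$\tilde g_t=\frac{B(A_t)-B(A_{t-1})}{\zeta_t},\qquad g_t=\xi_tx_t+(I-x_tx_t^T)\tilde g_t,$$
using a fresh Gaussian vector for $\tilde g_t$ if $\zeta_t=0$.

By induction, $B(A_{t-1}+\cdot)-B(A_{t-1})$ is a Brownian motion independent of the past and of all the other ingredients. In particular, it is independent of $\zeta_t$. So $\tilde g_t$ is standard Gaussian and independent of those variables, and the Markov property continues the induction.

It follows that $g_t$ is standard Gaussian and independent of the past, the deviations, the errors and the exploration randomness. Since $x_t^Tg_t=\xi_t$, the process has the correct law. Lemma 3.2 remains valid when the past includes $B$ up to time $A_{t-1}$.

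Finally,
$$g_t\zeta_t=B(A_t)-B(A_{t-1})+x_t(\xi_t-x_t^T\tilde g_t)\zeta_t .$$
Take the last term as $H_t-H_{t-1}$. It is centered, by Lemma 3.2 and the independence of $\tilde g_t$. Its conditional second moment is $\mathbb E_t\xi_t^2\zeta_t^2+\mathbb E_t\zeta_t^2$, so Lemma 3.2 gives both bounds. ∎

## C Proof of Lemma 3.4

For fixed $\alpha$, the map $Z\mapsto\operatorname{dist}(Z,\alpha\partial)$ is 1-Lipschitz. By Gaussian concentration, it is within $C\sqrt L$ of $\sqrt{D(\alpha)}$ with probability at least $1-e^{-20L}$. Both quantities are $\sqrt d$-Lipschitz in $\alpha$. A union bound over a grid of spacing $d^{-1/2}$ therefore proves (6) for $\alpha\le\sqrt d$, because $D(\alpha)\ge s$.

With the same probability, $\|Z\|_\infty<C'\sqrt L$. For $\alpha>\sqrt d$, both quantities are then within $C\sqrt{dL}$ of $\operatorname{dist}(0,\alpha\partial)=\alpha\sqrt s\ge\sqrt{ds}$. This completes the proof of (6).

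For (7), put $h=L^{-1/2}$. Only $0\le x\le C'\sqrt L+2h$ needs attention. Chernoff bounds give
$$\tfrac12\mathbb En_Z(y)-CL\le n_Z(y)\le2\mathbb En_Z(y)+CL$$
at all multiples $y$ of $h$ up to $C'\sqrt L+3h$, outside an event of probability $e^{-20L}$. The Gaussian hazard rate at $y\ge0$ is at most $y+1$, so $\mathbb En_Z(y-3h)\le C\,\mathbb En_Z(y)$ on this range. Rounding $x$ up to a multiple of $h$ proves (7). ∎

## D Proof of Lemma 3.5

We drop the subscript $t$.

**(a)** Put $\mu=\alpha_*\bar\tau$. Monotonicity of the subdifferential gives $w^T\Delta\ge w'^T\Delta$ for every $w'\in\partial$. In particular, $w^T\Delta\ge\|\Delta\|_1-2\sqrt s\|\Delta\|$. Taking the inner product of (4) with $\Delta$ yields
$$\|\Delta\|_G^2+\theta^{1/4}\mu\|\Delta\|_1\le\Big(\operatorname{dist}(\tau Z,\mu\partial)+\|e\|+2\theta^{1/4}\mu\sqrt s\Big)\|\Delta\|.$$
The distance is convex in $\tau$. At $\tau=0$ it equals $\mu\sqrt s\le\sqrt D\bar\tau$, and at $\tau=\bar\tau$ it is controlled by (6). So the bracket is at most $(1+\tilde O(\theta^{1/4}))\sqrt D\bar\tau$.

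The second term on the left now gives $\|\Delta\|_1\le C\theta^{-1/4}\sqrt D\|\Delta\|$. Since $D/t=\tilde O(\theta)$, inequality (5) gives $\|\Delta\|_G\ge(1-\tilde O(\theta^{1/4}))\|\Delta\|$. Substituting this into the first term proves (a).

**(b)** We may assume that $\|\Delta\|^2\le D\bar\tau^2$. This excludes $\lambda=\infty$, because $\|\beta\|^2\ge s\beta_{\min}^2$. With $\alpha=\lambda/(2q\tau)$, equation (4) reads
$$Z-\alpha w=(G\Delta-e)/\tau. \tag{10}$$

We first show that $\Delta$ is very sparse. By (5), every vector $v$ with at most $2t$ nonzero entries satisfies $\|v\|_G\le C\sqrt L\|v\|$. By Lemma 3.1(a), $\Delta$ is such a vector. Hence $|v^TG\Delta|\le CL\|v\|\|\Delta\|$ for all such $v$. It follows that any set of at most $t$ coordinates of (10) has norm at most $CL\sqrt D$. So at most $k=\lceil CDL^3\rceil<t$ coordinates satisfy $|Z_j-\alpha w_j|\ge L^{-1/2}$.

Since $|w_j|\le1$, we get $n_Z(\alpha+L^{-1/2})\le k$. By (7), $n_Z(\alpha-L^{-1/2})\le Ck$. A coordinate in the support of $\hat\beta$ has $|w_j|=1$, so it is either one of the $k$ exceptional coordinates or has $|Z_j|\ge\alpha-L^{-1/2}$. Thus $\|\Delta\|_0\le Ck$.

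Let $h=Z-\Pi_{\alpha\partial}(Z)$, where $\Pi$ is the Euclidean projection. Its support lies in $S\cup\{j:|Z_j|>\alpha\}$, so $\|h\|_0\le Ck$ as well. By (5),
$$h^TG\Delta\le(1+\tilde O(\theta^{1/2}))\|h\|\|\Delta\|.$$

Let $w'\in\partial$ agree with $w$ off $S$. If $w_j\ne w'_j$, then $|\Delta_j|\ge\beta_{\min}$. Hence $\|w-w'\|\le2\|\Delta\|/\beta_{\min}\le2\sqrt{\theta s}$. The projection inequality gives $\|h\|^2\le h^T(Z-\alpha w')$. Combining it with (10),
$$\|h\|\le(1+\tilde O(\theta^{1/2}))\frac{\|\Delta\|}{\tau}+\theta^{1/4}\sqrt D+2\alpha\sqrt{\theta s}.$$
Now apply (6) to $\|h\|$, and use $\max(D,\alpha^2s)\le D(\alpha)$. We obtain $\|\Delta\|\ge(1-\tilde O(\theta^{1/4}))\tau\sqrt{D(\alpha)}$, which proves (b). ∎

## E Proof of Theorem 4.1

**Step 1: comparison sequences.** Take $\varepsilon=\theta^{1/8}$ for part (a) and $\varepsilon=-\theta^{1/8}$ for part (b). Define
$$a_z=zv_0,\qquad m'_t=(1+\varepsilon)\frac{Da_t}{qt^2},\qquad a_t=a_{t-1}+\frac{\sigma^2+m'_{t-1}}{p_t}.$$
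Setting $\varepsilon=0$ would recover (8). The recursion can be written as
$$a_t=\big(1+(1+\varepsilon)\gamma_t\big)a_{t-1}+\frac{\sigma^2}{p_t},\qquad \gamma_t=\frac{D}{q(t-1)^2p_t}.$$
By A3, $\sum_t\gamma_t=O(L^2)$. Therefore $m'_t/m_t=\exp(O(|\varepsilon|L^2))=1+o(1)$, uniformly in $t$.

Since $\sigma^2\le v_0$ and $1/p_t\le T$, we also have
$$\sum_{t>z}\frac{a_t-a_{t-1}}{a_t}\le\log\frac{a_T}{a_z}=O(L^2). \tag{11}$$
By A3 and A4,
$$\frac{a_t-a_{t-1}}{p_ta_t}\le\frac{\sigma^2}{p_t^2a_t}+\frac{2\gamma_t}{p_t}\le\theta+\frac{8L^2}{D}=\tilde O(\theta). \tag{12}$$

**Step 2: martingale bounds.** Put $K=\theta^{-1/5}$ and $V_t=\sum_{u\le t}\mathbb E_u\zeta_u^2$. In both parts, define $\nu$ as in (b). For $z<t\le\nu$, we have $\omega_t/p_t\le2K(a_t-a_{t-1})$.

We use the Hájek–Rényi–Chow inequality. For a square-integrable vector martingale $W$ and a deterministic nondecreasing sequence $h_t>0$, it states that
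$$\mathbb P\big(\exists\,t\in[z,T]:\|W_t\|\ge h_t\big)\le\frac{\mathbb E\|W_z\|^2}{h_z^2}+\sum_{t>z}\frac{\mathbb E\|W_t-W_{t-1}\|^2}{h_t^2}.$$
Apply it to $A_t-V_t$ and to $H_t$, both stopped at $\nu$. We obtain
$$|A_t-V_t|\le\theta^{1/4}a_t,\qquad \|H_t\|\le\tfrac14\theta^{1/4}\sqrt{Da_t}\qquad\text{for }z\le t\le\min(\nu,T). \tag{13}$$
By Lemmas 3.2 and 3.3 together with (11) and (12), the two failure probabilities are $\tilde O(K^2\theta^{1/2})$ and $\tilde O(K\theta^{1/2})$. Both tend to zero. In particular, $A_t\le3Ka_t$ on this range.

**Step 3: the random clock.** For each $t$, consider the deterministic grid $\{ja_t/d:1\le j\le4Kd\}$. There are at most $e^{3L}$ grid points in total. By Lemma 3.4, with probability tending to one, $B(a)/\sqrt a$ is typical at every grid point $a$. By the reflection principle applied to each coordinate, with probability tending to one, $B$ also moves by at most $C\sqrt{La_t}$ within each cell of the $t$-th grid.

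Round $A_t$ up to a grid point $A'_t$. For $z\le t\le\min(\nu,T)$, Lemma 3.3 and (13) give
$$\frac{M_t}{t\sqrt q}=\tau Z+e,\qquad \tau^2=\frac{A'_t}{qt^2},\qquad Z\text{ typical},\qquad \|e\|\le\tfrac12\theta^{1/4}\sqrt{\frac{Da_t}{qt^2}}.$$

**Step 4: part (a).** Put $\bar\tau_t^2=(1+2\theta^{1/4})a_t/(qt^2)$, and use the deterministic penalty of Lemma 3.5(a). Suppose that $\|\Delta_u\|^2\le m'_u$ for $z\le u<t$. Then $t\le\nu$, and $V_t\le a_t$ by Lemma 3.2. By (13) and $1/d\le\theta$, we get $\tau\le\bar\tau_t$. Lemma 3.5(a) gives
$$\|\Delta_t\|^2\le(1+\tilde O(\theta^{1/4}))\frac{Da_t}{qt^2}\le m'_t .$$
This closes the induction.

**Step 5: part (b).** Put $\bar\tau_t^2=(1-2\theta^{1/4})a_t/(qt^2)$. Since $\varepsilon<0$, we have $D\bar\tau_t^2\le m_t$. Let $t$ be in the stated range, and suppose that $\|\Delta_u\|^2\ge m'_u$ for $z\le u<t$. Lemma 3.2 and A3 give $V_t\ge(1-\tilde O(\theta))a_t$. By (13), $\tau\ge\bar\tau_t$. Lemma 3.5(b) gives
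$$\|\Delta_t\|^2\ge(1-\tilde O(\theta^{1/4}))\frac{Da_t}{qt^2}\ge m'_t .$$
This closes the induction. ∎

## F Proofs of Corollaries 4.2 and 4.3

When $\sigma=0$, recursion (8) becomes
$$\frac{m_t}{m_{t-1}}=\Big(1-\frac1t\Big)^2+\frac{D}{qp_tt^2}. \tag{14}$$
For $p_t=\kappa D/(qt)$, this equals $1-(2-1/\kappa)/t+t^{-2}$, which gives the formula for $m_t$. The positive half of Corollary 4.2 now follows from Theorem 4.1(a).

Suppose that $\gamma>2-1/\kappa$. Choose a fixed integer $b$ with $b^{\gamma-2+1/\kappa}>2J$. On the event (9), we have $\|\Delta_t\|^2\le(J+o(1))m_t$, so $\nu>bz$. Also $m_t=O(m_z)=o(\theta s\beta_{\min}^2)$ for $t\le bz$. Theorem 4.1(b) at $t=bz$ then contradicts (9), outside an event of vanishing probability.

For Corollary 4.3, note that $(1-x)^2+yx^2\ge y/(1+y)$ for all real $x$ and all $y>0$. So (14) is at least $(1+qp_t/D)^{-1}\ge e^{-qp_t/D}$. For $\kappa=1$, we have $m_T=(1+o(1))m_zz/T$ and $qn/D=\log(T/z)+o(1)$, so the bound is attained.

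For the regret, use (3) and $1-\cos\angle(\hat\beta(t),\beta)\le2\|\Delta_t\|^2/\|\beta\|^2\le CD/(qt)$ for $t\ge z$. ∎

## G Proof of Theorem 4.4

Constants may now depend on the fixed parameters. We may assume $\delta<1/2$. Note that $q\ge\rho^2$ and $\log(dt)\asymp L\asymp\log s$. We work on the events of Lemma 3.1. Put $n=\lceil s^{2-\delta}\rceil$ and $U_t=A_t+t+s$.

**Step 1: the error in terms of $A_t$.** Lemma 3.1(c) gives $\|X_t^Ty\|_\infty\ge\|y\|/2$ for all $y$. This is the dual form of the $\ell_1$ quotient property (Wojtaszczyk, 2010). Apply it to the residual $\zeta-\sqrt qX_t\Delta_t$, where $\zeta=(\zeta_u)_{u\le t}$. By (4), the residual has norm at most $t\lambda_t/\sqrt q\le C_0\sqrt{tL}$. Hence
$$\big|\sqrt{qt}\,\|\Delta_t\|_{G_t}-\sqrt{A_t}\big|\le C_0\sqrt{tL}. \tag{15}$$
For $t\ge s$, the vector $\Delta_t$ has at most $2t$ nonzero entries, so $\|\Delta_t\|_{G_t}\le C\sqrt L\|\Delta_t\|$. Therefore
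$$t\ge s\ \text{ and }\ A_t\ge4C_0^2tL\quad\Longrightarrow\quad\|\Delta_t\|^2\ge\frac{cA_t}{tL}. \tag{16}$$

By duality, there is a vector $v$ with $\sqrt qX_tv=\zeta$ and $\|v\|_1\le2\sqrt{A_t/q}$. The vector $\beta+v$ has zero loss, so $\|\hat\beta(t)\|_1\le\|\beta+v\|_1$. Thus $\|\Delta_t\|_1\le2\sqrt s+C\sqrt{A_t}$. Together with (5) and (15), this gives
$$\|\Delta_t\|^2\le CL\,U_t/t\qquad\text{for all }1\le t\le T. \tag{17}$$

**Step 2: the score along $\beta$.** Let $Y_t=(\beta^TM_t)^2/U_t$, stopped at the first failure of (17). We have $U_t\ge U_{t-1}$ and $p_t\ge c/\sqrt t$. Before stopping, Lemma 3.2 therefore gives
$$\mathbb E_tY_t\le Y_{t-1}+\frac{C\omega_t}{p_tU_{t-1}}\le Y_{t-1}+\frac{CL}{\sqrt t}.$$
By the maximal inequality for nonnegative supermartingales, with probability tending to one,
$$(\beta^TM_t)^2\le L^2\sqrt k\,U_t\qquad\text{for all }t\le k,\quad k\in\{2n,T\}. \tag{18}$$

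**Step 3: large pseudo-rewards occur regularly.** Call a round $u>n$ a *kick* if $\zeta_u^2\ge q\|\Delta_{u-1}\|^2/(16p_u^2)$. A kick adds at least $cu\|\Delta_{u-1}\|^2/L$ to the clock.

A non-greedy arm is pulled with probability at least $p_u/2$. In that case, $\zeta_u$ equals $-(1/p_u-1)\bar b(u)^T\Delta_{u-1}$ plus a term independent of $\bar b(u)$. A standard Gaussian puts mass below $1/2$ on every interval of length one, and $p_u\le1/2$. So a kick has conditional probability at least $p_u/4$.

Put $k_t=\lceil C_1\sqrt{tL}\rceil$ with $C_1$ large. By a union bound, with probability tending to one, every window $(t,t+k_t]\subset(n,T]$ contains a kick.

**Step 4: the noise overtakes the penalty.** We claim that some $t\in[n,2n]$ satisfies
$$A_t\ge8C_0^2tL. \tag{19}$$
Suppose not, and take $t\in[n,2n]$. By (18),
$$|\beta^TM_t|/t=\tilde O(n^{-1/4})=o(\lambda_t\sqrt s).$$
If $\|\Delta_t\|\le1/2$, then at most $s/4$ signs on $S$ are wrong, so $\beta^Tw_t\ge\sqrt s/2$. Equation (4) then gives $|\beta^TG_t\Delta_t|\ge c\lambda_t\sqrt s$. By (5), the left side is at most $C\sqrt L\|\Delta_t\|$. Hence $\|\Delta_t\|^2\ge cs/n$. The same bound holds trivially if $\|\Delta_t\|>1/2$.

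There are at least $c\sqrt{n/L}$ kicks in $(n,2n]$, and each adds at least $cs/L$. So $A_{2n}\ge cs\sqrt n/L^{3/2}$. Since $s/\sqrt n\asymp s^{\delta/2}$, this exceeds $16C_0^2nL$, a contradiction.

**Step 5: runaway.** Suppose that (19) holds at some $t\ge n$. Then (16) applies at all rounds in $[t,\min(2t,T)]$. If $t+k_t\le T$, the kick in the next window gives
$$A_{t+k_t}\ge(1+c/L^2)A_t .$$
Since $k_t/t=o(L^{-2})$, condition (19) holds again at $t+k_t$.

Each such step increases $\sqrt t$ by at most $C\sqrt L$. Because $n=o(s^2)$, it follows that
$$\log A_t\ge c\sqrt t/L^{5/2}\qquad\text{for }s^2/2\le t\le T.$$
The first assertion of the theorem follows from (16) and $\max_{u\le t}\zeta_u^2\ge A_t/t$.

**Step 6: regret.** Let $T/2\le t\le T$. By Step 5 and (16), $\|\Delta_t\|\to\infty$ and $U_t\le CtL\|\Delta_t\|^2$. So (18) gives $|\beta^TM_t|/t=o(\|\Delta_t\|)$. Also $\lambda_t\sqrt s=o(1)$, and $\beta^TG_t\beta=1+o(1)$ by (5). Equation (4) now gives
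$$\beta^TG_t\hat\beta(t)=o(\|\hat\beta(t)\|).$$
Write $\hat\beta(t)/\|\hat\beta(t)\|=\beta+v$. Then $|\beta^TG_tv|=1+o(1)$. The vector $v$ has at most $2t$ nonzero entries, so (5) forces $\|v\|\ge c/\sqrt L$. Thus
$$1-\cos\angle(\hat\beta(t),\beta)=\|v\|^2/2\ge c/L .$$
Summing in (3) gives $\bar R(T)\ge c\,r_0T/L$. ∎
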